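# A Direct Proof of the Expected Return Theorem for Coded Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CodedFedL scheme of Prakash et al. chooses client loads and a server deadline from a formula for the expected number of data points whose gradient arrives on time. We prove this formula, for all admissible parameters, by taking the expectation of one finite identity between indicator variables. The proof uses only the definition of the delay model. It needs no result on the negative binomial distribution, no conditioning, no infinite series and no separate case for short deadlines. The original proof is already short and evaluates the same convolution, so the gain is in steps and prerequisites rather than in technique. We also shorten the analysis built on the formula: both its piece-wise concavity and the optimal load for reliable links follow from one application of $e^y\ge 1+y$.

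## I. Introduction

In federated learning over a wireless edge network, a client must finish three tasks in each round: download the model, compute a gradient and upload it. Each task takes a random time, and a server that waits for everyone runs at the pace of its slowest client.

CodedFedL [1] imposes a deadline instead, and lets the multi-access edge computing (MEC) server compensate for late gradients using coded data. This creates a trade-off in the load of each client. A larger load contributes more when it arrives, but is less likely to arrive. The Theorem of [1] gives the resulting *expected return* exactly, and the load design of the scheme rests on it.

**Overview of the Proof**: Our argument has two parts, and the first alone proves the Theorem.

- *Expected Return*: Only finitely many pairs (download attempts, upload attempts) fit within the deadline. There are $\nu-1$ pairs with total $\nu$, and they are equally likely. Writing the return as a sum over these pairs and taking expectations gives the formula in its final form. The complete proof is Appendix B.
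- *Load Design*: A tangent line to the exponential function bounds each term of the formula by an affine function of the load. These bounds prove concavity, and the one with slope zero gives the optimal load for reliable links.

**Related Works**: The delay model is due to Dhakal et al. [2], who studied the expected return numerically. The formula appears for clients in [3], and for clients and server in [1]. The proof in [1, Appendix B] identifies the total number of transmissions as negative binomial, conditions on it, and truncates the resulting series. We know of no simpler derivation, and we take this one as our baseline. Related models with erasures and retransmissions are used in [4], [5].

The two-step design based on expected return comes from Reisizadeh et al. [6], who found the optimal load without link delays by differentiation. For that setting, Sun et al. [7] proved concavity from the Hessian and obtained the Lambert $W$ form of the load from the Karush–Kuhn–Tucker conditions. Our tools are classical. Counting equally likely outcomes is the textbook way to derive the negative binomial law [8], and supporting lines are a standard test for concavity [9]. The results proved below are those of [1]. Only the arrangement of the proofs is ours.

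Section II describes the model and Section III the load design problem. Section IV states the Theorem and its consequences, Section V compares the proofs, and Section VI concludes. The proofs are in the Appendices, and Table I collects the notation.

**Table I: Main notations**

| Symbol | Meaning |
|---|---|
| $j\in[n+1]$ | node: clients $1,\dots,n$ and server $n+1$ |
| $\ell_j$ | largest load allowed at node $j$ |
| $\tilde\ell_j$ | load assigned to node $j$ |
| $m=\ell_1+\dots+\ell_n$ | total size of the client data |
| $\mu_j>0,\ \alpha_j>0$ | processing rate and memory access parameter |
| $\tau_j>0,\ p_j\in[0,1)$ | duration and erasure probability of one transmission |
| $t\ge0$ | deadline |
| $U(z)$ | $1$ if $z>0$, and $0$ otherwise |

## II. Problem Setup and Delay Model

We first recall the delay model of [1], [2], and then define the return of a node. As in [1], loads are real numbers.

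### A. Compute and Communication Delays

Under a load $\tilde\ell_j>0$, the computation time $T^{(j)}_{cmp}$ is $\tilde\ell_j/\mu_j$ plus an exponential variable of rate $\alpha_j\mu_j/\tilde\ell_j$. That is, for all real $z$,

$$
\mathbb P\big(T^{(j)}_{cmp}\le z\big)=U\Big(z-\frac{\tilde\ell_j}{\mu_j}\Big)\Big(1-e^{-\frac{\alpha_j\mu_j}{\tilde\ell_j}\left(z-\frac{\tilde\ell_j}{\mu_j}\right)}\Big). \tag{1}
$$

The download and the upload are each repeated until they succeed. The numbers of attempts, $N_j^d$ and $N_j^u$, satisfy

$$
\mathbb P(N_j^d=a)=\mathbb P(N_j^u=a)=(1-p_j)\,p_j^{a-1},\qquad a=1,2,\dots, \tag{2}
$$

where $0^0=1$. The variables $N_j^d$, $N_j^u$ and $T^{(j)}_{cmp}$ are independent, and the total delay is

$$
T_j=\tau_j\,(N_j^d+N_j^u)+T^{(j)}_{cmp}. \tag{3}
$$

*Remark 1.* The proof in [1] uses that $N_j^d$ and $N_j^u$ are independent, and that the computation time is independent of their sum. These two conditions determine the law of $T_j$, so assuming mutual independence loses no generality.

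### B. Return of a Node

The *return* of node $j$ is $R_j(t;\tilde\ell_j)=\tilde\ell_j\mathbf 1_{\{T_j\le t\}}$, the number of data points whose gradient it delivers by the deadline. A node with zero load has zero return.

## III. The CodedFedL Load Design

CodedFedL seeks the earliest deadline at which the nodes together return $m$ points on average:

$$
\begin{aligned}
&\text{minimize} && t\\
&\text{subject to} && \sum_{j=1}^{n+1}\mathbb E\big(R_j(t;\tilde\ell_j)\big)=m,\qquad 0\le\tilde\ell_j\le\ell_j\ \ (j\in[n+1]),\qquad t\ge0 .
\end{aligned}\tag{4}
$$

It solves this problem in two steps.

**Step 1**: For a fixed $t$, find for each node a load $\ell_j^*(t)\in[0,\ell_j]$ of largest expected return. Denote the resulting total by

$$
\Phi(t)=\sum_{j=1}^{n+1}\ \max_{0\le\tilde\ell_j\le\ell_j}\mathbb E\big(R_j(t;\tilde\ell_j)\big). \tag{5}
$$

**Step 2**: Find

$$
t^*=\min\{t\ge0:\Phi(t)=m\}. \tag{6}
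$$

*Remark 2.* Section IV shows that the maxima in (5) are attained, and that each reduces to finitely many concave maximizations in one variable.

**Claim** ([1]). *The function $\Phi$ and each of its summands are nondecreasing. If $t^*$ solves (6), then $t^*$ and the loads $\ell_j^*(t^*)$ solve (4).*

Appendix A proves the Claim. We next turn to the expected return itself.

## IV. Analyzing the Expected Return

**Theorem** ([1]). *Let $j\in[n+1]$, $0\le\tilde\ell_j\le\ell_j$ and $t\ge0$, and let $\nu_m$ be the largest integer with $\tau_j\nu_m<t$. Under the model (1)–(3),*

$$
\mathbb E\big(R_j(t;\tilde\ell_j)\big)=\sum_{\nu=2}^{\nu_m}U\Big(t-\frac{\tilde\ell_j}{\mu_j}-\tau_j\nu\Big)\,h_\nu\,f_\nu(t;\tilde\ell_j), \tag{7}
$$

*where*

$$
h_\nu=(\nu-1)(1-p_j)^2p_j^{\nu-2},\qquad
f_\nu(t;\tilde\ell_j)=\tilde\ell_j\Big(1-e^{-\frac{\alpha_j\mu_j}{\tilde\ell_j}\left(t-\frac{\tilde\ell_j}{\mu_j}-\tau_j\nu\right)}\Big).
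$$

*Here $f_\nu(t;0)=0$, and the sum is empty, hence zero, if $\nu_m<2$.*

Appendix B proves the Theorem.

*Remark 3.* The proof never forms the law of $N_j^d+N_j^u$. It therefore also covers the asymmetric links anticipated in a footnote of [1]. For attempt durations $\tau_j^d,\tau_j^u>0$, arbitrary independent attempt counts and $\tilde\ell_j>0$, it gives

$$
\mathbb E\big(R_j(t;\tilde\ell_j)\big)=\tilde\ell_j\sum_{\substack{a,b\ge1\\ a\tau_j^d+b\tau_j^u<t}}\mathbb P(N_j^d=a)\,\mathbb P(N_j^u=b)\,\mathbb P\big(T^{(j)}_{cmp}\le t-a\tau_j^d-b\tau_j^u\big).
$$

We now recover the consequences of (7) that are used in [1]. From here on we fix a node, drop the index $j$, and write $x$ for its load.

For $x>0$, the value $f_\nu(t;x)$ has the same sign as the argument of $U$ in (7). The expected return is thus $\sum_{\nu=2}^{\nu_m}h_\nu\max\{f_\nu(t;x),0\}$. This is continuous on $[0,\ell]$, so the maxima in (5) exist.

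The remaining properties come from one inequality. For $2\le\nu\le\nu_m$ and all $x,w>0$,

$$
f_\nu(t;x)\le\big(1-(1+w)e^{\alpha-w}\big)\,x+\alpha\mu\,(t-\tau\nu)\,e^{\alpha-w}, \tag{8}
$$

with equality if and only if $x=\alpha\mu(t-\tau\nu)/w$.

*Piece-wise concavity.* Let $t>2\tau$. The points $\mu(t-\tau\nu)$, $3\le\nu\le\nu_m$, divide $(0,\mu(t-2\tau))$ into intervals. The expected return is strictly concave in $x$ on each of them, and it vanishes for $x\ge\mu(t-2\tau)$.

*Reliable links.* Let $p=0$, which is the additive white Gaussian noise (AWGN) case of [1]. For $-1/e<z<0$, let $W_{-1}(z)$ be the solution $W<-1$ of $We^W=z$. Set

$$
w^*=-1-W_{-1}\big(-e^{-(1+\alpha)}\big),\qquad s=\frac{\alpha\mu}{w^*},\qquad \tilde s=\frac{\alpha\mu}{1+w^*},\qquad \zeta=\frac{\ell}{s}+2\tau .
$$

For $t\le2\tau$, every load has zero return and we take $\ell^*(t)=0$. For $t>2\tau$, the optimal load is unique, and

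$$
\ell^*(t)=\min\{s(t-2\tau),\ \ell\},\qquad
\mathbb E\big(R(t;\ell^*(t))\big)=
\begin{cases}
\tilde s\,(t-2\tau), & 2\tau<t\le\zeta,\\
f_2(t;\ell), & t>\zeta .
\end{cases}\tag{9}
$$

Appendix C proves (8), the concavity statement and (9).

## V. Comparison with the Original Proofs

Table II lists the steps in the two proofs of the Theorem.

**Table II: Steps in the proof of the Theorem**

| Task | Proof in [1] | Present proof |
|---|---|---|
| Split into cases | infinite series of conditional probabilities | one finite identity |
| Use independence | remove the conditioning | multiply three means |
| Obtain $h_\nu$ | quote that a sum of IID geometric variables is negative binomial, and quote its mass function | add $\nu-1$ equal terms |
| Obtain $Uf_\nu$ | exponential distribution function | the same |
| Handle $t\le2\tau$ | separate case | no step: the sum is empty |
| Stop at $\nu_m$ | show that the tail of the series vanishes | built into the identity |

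The saving on the Theorem is modest, because the original argument is itself elementary. Our count of $\nu-1$ equal terms is the reason behind the fact quoted there. Doing the count in place makes the proof both self-contained and shorter. What remains is one use of each hypothesis: the laws (1) and (2), the sum (3), and independence.

More is saved in the surrounding analysis. In [1], monotonicity is obtained by differentiating the terms of (7) in $t$, and the optimality of the two-step design by comparing two optima through a contradiction. Appendix A gets both directly from the definitions. Concavity and the AWGN load are obtained in [1] from a second derivative and a stationarity equation, respectively. Appendix C gets both from (8).

## VI. Conclusion

The expected return formula of CodedFedL is the expectation of a finite identity that holds for every outcome of the delays. This gives a proof from the model alone, which applies equally to asymmetric links. Inclusion of events and one tangent line inequality then recover the load design of [1]. The convergence and privacy analyses of [1] are separate results and are not treated here.

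## Appendix A: Proof of Monotonicity and Optimality of the Two-step Design

For a fixed load, the event $\{T_j\le t\}$ grows with $t$, so the expected return is nondecreasing in $t$. Maxima and sums preserve this property.

If $0\le t<t^*$, then $\Phi(t)\le m$ by monotonicity, and $\Phi(t)\ne m$ by (6). Every choice of loads then has total expected return at most $\Phi(t)<m$, so $t$ is infeasible in (4). The deadline $t^*$ with the loads $\ell_j^*(t^*)$ is feasible, and hence optimal. ∎

## Appendix B: Proof of Theorem

Drop the index $j$ and write $x=\tilde\ell_j$. Both sides of (7) vanish for $x=0$, so let $x>0$. Since $T_{cmp}>0$, the return is zero unless $\tau(N^d+N^u)<t$, that is, unless $N^d+N^u\le\nu_m$. Hence

$$
R(t;x)=\sum_{\nu=2}^{\nu_m}\ \sum_{a=1}^{\nu-1}\ \mathbf 1_{\{N^d=a\}}\cdot\mathbf 1_{\{N^u=\nu-a\}}\cdot x\mathbf 1_{\{T_{cmp}\le t-\tau\nu\}}, \tag{10}
$$

because only the term with $a=N^d$ and $\nu=N^d+N^u$ can be nonzero, and by (3) its last factor is $R(t;x)$.

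The three factors in each term are independent. By (2) and (1), their means are

$$
(1-p)p^{a-1},\qquad (1-p)p^{\nu-a-1},\qquad U\Big(t-\frac x\mu-\tau\nu\Big)f_\nu(t;x).
$$

The first two multiply to $(1-p)^2p^{\nu-2}$ for each of the $\nu-1$ values of $a$. The expectation of (10) is therefore (7). ∎

## Appendix C: Concavity and Closed Form Solution for AWGN

*Proof of (8).* Put $d=t-\tau\nu>0$ and $y=w-\alpha\mu d/x$. Since $e^y\ge1+y$, with equality only at $y=0$,

$$
f_\nu(t;x)=x-xe^{\alpha-w}e^{y}\ \le\ x-xe^{\alpha-w}(1+y)=\big(1-(1+w)e^{\alpha-w}\big)x+\alpha\mu d\,e^{\alpha-w}.
$$

Equality holds exactly when $x=\alpha\mu d/w$.

*Proof of concavity.* Given $x_0>0$, take $w=\alpha\mu d/x_0$. Then (8) is an affine upper bound on $f_\nu(t;\cdot)$ that is tight only at $x_0$. Hence $f_\nu(t;\cdot)$ is strictly concave on $(0,\infty)$.

On each of the stated intervals, the step functions in (7) are constant. There the expected return is a nonnegative combination of the $f_\nu$ in which $f_2$ has weight $h_2>0$, so it is strictly concave. For $x\ge\mu(t-2\tau)$, all the step functions vanish.

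*Proof of (9).* Let $p=0$ and $d=t-2\tau>0$. Then $h_2=1$ and $h_\nu=0$ for $\nu>2$, so the expected return is $\max\{f_2(t;x),0\}$. By definition, $w^*>0$ and $(1+w^*)e^{\alpha-w^*}=1$. At $w=w^*$ the slope in (8) is therefore zero, and (8) reads

$$
f_2(t;x)\le\tilde s\,d,\qquad\text{with equality exactly at } x=sd .
$$

If $sd\le\ell$, that is, if $t\le\zeta$, this proves (9).

Otherwise $\ell<sd$. The function $f_2(t;\cdot)$ is strictly concave, tends to $0$ as $x\downarrow0$, and peaks at $sd$. It is thus positive and strictly increasing on $(0,sd]$, and the unique optimal load is $\ell$.

Finally, the equality case gives $\tilde s=f_2(t;sd)/d=s\big(1-e^{-\alpha(\mu/s-1)}\big)$, which is the form of this constant in [1]. ∎
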